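# The Exact Minimax Error of Trajectory Stitching for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory stitching evaluates a target policy by joining short sub-trajectories drawn from a generative model of the behavior policy. Suppose that the model has total variation error $\delta$ on windows of length $w$, and that the policy ratio is at most $\kappa$. The guarantee of Goli et al. for STITCH-OPE then scales with $\kappa^w\delta$. We determine exactly the smallest worst-case mean squared error attainable under the same two assumptions, for every $\kappa,w,\delta$, horizon and discount factor. The optimal error per step is about $\kappa\delta/\sum_{j<w}\kappa^{-j}$, which decreases with the window length. A simple rejection sampler, using the same pre-trained model, is optimal within a constant factor and has the sharp constant in the long-horizon, small-error limit. We also remove the bounded-ratio assumption and find the minimax rate for every distribution of the policy ratio. Finally, we show that the published STITCH-OPE bound is false as stated, and we give the exact worst-case bias of the sampler it concerns.

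## 1 Introduction

| Method | Amplification $A$ | $\kappa=1.2$ | $\kappa=2$ |
|---|---|---|---|
| Exactly guided stitching [1] | $\kappa^w/\sum_{j<w}\gamma^j$ | 1.24 | 4412 |
| The same, with the best shorter stride | $\min_{m\le w}\kappa^m/\sum_{j<m}\gamma^j$ | 0.51 | 2.00 |
| **Prefix stitching** | at most $\kappa\big(1-\gamma+\gamma/\sum_{j<w}\kappa^{-j}\big)$ | 0.22 | 1.01 |
| **Minimax value** | $\kappa/\sum_{j<w}\min(\gamma,1/\kappa)^j$ | 0.21 | 1.00 |

*Table 1: For an infinite horizon and $\delta\to0$, the worst-case bias is asymptotic to $2R_{\max}\gamma\delta A/(1-\gamma)^2$. Sums start at $j=0$. The numbers use $w=16$ and $\gamma=0.99$. The first two rows follow from Proposition 4.1, the third from Theorem 3.4, and the last from Theorem 3.3.*

Running an untested policy can be expensive or unsafe. *Off-policy evaluation* (OPE) therefore estimates its value from data collected by another policy. Importance sampling corrects the resulting distribution shift [4], but its variance can be exponential in the horizon [5]. One-step dynamics models avoid this variance, but their errors compound along a rollout [2, 3].

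STITCH-OPE, due to Goli et al. [1], lies between these approaches. It learns a diffusion model of length-$w$ behavior windows, guides each window towards the target policy, and joins the results. Its main theorem charges an error of $\kappa^w\delta$ to each window. Discarding most of each window removes this exponential factor, at the cost of more joins. This raises the question that we answer: how accurately can a policy be evaluated from an approximate model of behavior windows? Our contributions are as follows.

- **Exact Minimax Error.** We characterize all the ways in which two environments with similar behavior windows can drift apart in total variation under the target policy. This gives the minimax mean squared error (MSE) as an equality (Theorem 3.3). The optimal simulation lemma of Lobel and Parr [2], with known rewards, is the case $\kappa=w=1$.

- **Stitching with Random Prefixes.** We keep a random prefix of each unguided window. The resulting MSE bound has no factor $\kappa^w$ and, for $\gamma<1$, stays bounded as the horizon grows (Theorem 3.4).

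- **Unbounded Policy Ratios.** We prove matching upper and lower bounds for every distribution of the policy ratio, including Gaussian policies (Theorem 3.6). Here every fixed stride can lose a factor of order $w$.

## 2 Preliminaries

**Markov Decision Processes.** An MDP $\langle\mathcal S,\mathcal A,R,P,d_0,\gamma\rangle$ has standard Borel state and action spaces, rewards $|R|\le R_{\max}$, and discount $\gamma\in(0,1]$. The horizon is $T\ge2$, and $T=\infty$ is allowed when $\gamma<1$. For a policy $\mu$, let $p_\mu^k(\cdot|s)$ be the law of $(s_0,a_0,\dots,s_k)$ given $s_0=s$. We omit $s$ when $s_0\sim d_0$. With $r(s)=\int R(s,a)\,\pi(da|s)$, the return and value of the target policy are

$$G=\sum_{t<T}\gamma^tr(s_t),\qquad J(\pi)=\mathbb E_{p_\pi}[G].$$

**Off-Policy Evaluation.** The transition kernel $P$ is unknown. An estimator receives $\pi$, the behavior policy $\beta$, $R$, $d_0$, and a *window model* $q(\cdot|s)$, which is a law on length-$w$ paths from $s$. The model need not be Markov within a window, and its actions need not follow $\beta$. As in the analysis of [1], reward estimation error is not included. We write $\rho(s,a)$ for the density of $\pi(\cdot|s)$ with respect to $\beta(\cdot|s)$, and $\Lambda_j=\prod_{i<j}\rho(s_i,a_i)$.

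**Minimax Error.** The *minimax MSE* under a set of assumptions is $\inf_{\hat J}\sup\mathbb E[(\hat J-J(\pi))^2]$. The supremum is over all MDPs, policies and window models that satisfy the assumptions. The infimum is over all randomized estimators, which may use the whole kernel $q$ and the constants in the assumptions.

## 3 Proposed Methodology

Guidance converts an entire behavior window into a target window, and can magnify a model error by $\Lambda_w$. Our samplers convert only a random initial part of the window. They need samples from $q$ and evaluations of $\rho$.

### 3.1 Prefix Stitching

Suppose that $\rho\le\kappa$. Draw the initial state from $d_0$, and repeat the following from the current state $s$ until the horizon is reached.

1. Draw a window $(s_0,a_0,\dots,s_w)\sim q(\cdot|s)$.
2. For $j=0,\dots,w-1$, accept step $j$ with probability $\rho(s_j,a_j)/\kappa$. Stop at the first rejection.
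3. If $K$ steps were accepted, append $(s_0,a_0,\dots,s_K)$ and continue from $s_K$. If $K=0$, nothing is appended.

We call step 2 the *prefix test*. It combines rejection-based replay [8] with the prefix verification used in speculative decoding [7].

### 3.2 Stopped Stitching

When $\rho$ is unbounded, we use a stopping rule in the style of Wald's sequential test [10]. Fix $m\le w$ and $c>0$. Draw a window from $q(\cdot|s)$, and set

$$\sigma=\min\big(m,\ \inf\{j\ge1:\Lambda_j>4\}\big).$$

With probability $\min\{1,\Lambda_\sigma/(4c)\}$, append the first $\sigma$ steps. Otherwise, draw again from $s$.

### 3.3 Theoretical Analysis

We begin with the two assumptions of [1]. The second concerns the conditional window laws defined in its Appendix D.

**Assumption 3.1.** $\rho(s,a)\le\kappa$ for all $s,a$.

**Assumption 3.2.** $\mathrm{TV}\big(p_\beta^w(\cdot|s),q(\cdot|s)\big)\le\delta$ for all $s$, where $\delta\in(0,1]$.

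Call a sequence $1=o_0\ge o_1\ge\dots\ge0$ *$\varepsilon$-admissible* if

$$\sum_{j=1}^w\kappa^{-j}(o_{t+j-1}-o_{t+j})\le\varepsilon\,o_t\qquad\text{for all }t\ge0.\tag{1}$$

Define

$$\Psi(\varepsilon)=\sup\Big\{\sum_{t<T}\gamma^t(1-o_t):o\text{ is }\varepsilon\text{-admissible}\Big\},\qquad W=\sum_{j=0}^{w-1}\kappa^{-j}.$$

For finite $T$, the sequence may be taken constant from time $T-1$ onwards, so $\Psi$ is the value of a linear program in $T-1$ variables. Our main result identifies the minimax error with this value. All proofs are in Appendices A–C.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for all $\kappa,w,\delta,T,\gamma$,*

$$\boxed{\ \inf_{\hat J}\ \sup\ \mathbb E\big[(\hat J-J(\pi))^2\big]=R_{\max}^2\,\Psi(2\delta)^2.\ }$$

*If $T=\infty$ and $\kappa\varepsilon<1$, then $\Psi$ has the following closed forms.*

*(i) If $\kappa\gamma\le1$, then*

$$\Psi(\varepsilon)=\frac{\gamma\kappa\varepsilon}{(1-\gamma)\big(1-\gamma^w(1-\kappa\varepsilon)\big)}.$$

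*(ii) If $\kappa\gamma(1-\varepsilon)\ge1$, and $x\in(0,1]$ solves $\sum_{j=1}^w\kappa^{-j}x^{j-1}(1-x)=\varepsilon$, then*

$$\Psi(\varepsilon)=\frac{\gamma(1-x)}{(1-\gamma)(1-\gamma x)}.$$

*In particular, for $T=\infty$ and any fixed $\kappa,w,\gamma$, the minimax root MSE as $\delta\to0$ is*

$$(1+o(1))\,\frac{2R_{\max}\gamma}{(1-\gamma)^2}\cdot\frac{\kappa\delta}{\sum_{j=0}^{w-1}\min(\gamma,1/\kappa)^j}.$$

On finite spaces, an explicit value iteration attains the exact minimax value in cases (i) and (ii) (Proposition A.4). The next theorem shows that samples from $q$ suffice to come close in general.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold with $\kappa\delta<1$. Put $e_0=0$ and*

$$e_t=\min\Big\{1,\ \kappa\delta\Big(1+\frac{t-1}{W}\Big)\Big\}\quad(t\ge1),\qquad b=2R_{\max}\sum_{t<T}\gamma^te_t,\qquad D=2R_{\max}\sum_{t<T}\gamma^t.$$

*The first $t$ transitions of prefix stitching are within total variation $e_t$ of $p_\pi^t$. The average $\hat J_n$ of the returns of $n$ independent rollouts satisfies*

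$$\mathbb E\big[(\hat J_n-J(\pi))^2\big]\le\underbrace{b^2}_{\mathrm{Bias}^2}+\underbrace{\frac{\mathrm{Var}_{p_\pi}(G)+2Db}{n}}_{\mathrm{Variance}}.\tag{2}$$

*Moreover, $b\le4.4\,R_{\max}\Psi(2\delta)$. For $T=\infty$, the ratio $b/(R_{\max}\Psi(2\delta))$ tends to $1$ when $W(1-\gamma)\to0$ and $\kappa\delta/(W(1-\gamma))\to0$.*

**Remarks.** Since $1\le W\le w$, **a longer window never increases the bound at a given model error $\delta$.** The benefit saturates when $w$ is of order $\kappa/(\kappa-1)$, and Theorem 3.3 shows that no estimator avoids this saturation. If returns use the sampled rewards $R(s_t,a_t)$, as in [1], then (2) holds for that return with $e_{t+1}$ in place of $e_t$ in $b$.

Assumption 3.1 fails for Gaussian policies with equal covariances and different means. A common $\tanh$ transformation does not restore it, because the ratio is unchanged. We therefore consider a weaker condition, given by any random variable $Z\ge0$ with $\mathbb EZ=1$.

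**Assumption 3.5.** For all $s$, $\pi(\cdot|s)\ll\beta(\cdot|s)$ and $\mathbb E_{a\sim\beta(\cdot|s)}(\rho(s,a)-c)_+\le\mathbb E(Z-c)_+$ for every $c\ge0$.

Assumption 3.1 is the case $Z\in\{0,\kappa\}$. With the convention $1/0=\infty$, define

$$\varphi(u)=\inf_{c\ge0}\{cu+\mathbb E(Z-c)_+\},\qquad\eta=1-\mathbb E\sqrt Z,$$

$$H=\min\Big\{T-1,\Big\lfloor\frac1{1-\gamma}\Big\rfloor\Big\},\qquad\ell=\min\{w,H,\lceil1/\eta\rceil\}.$$

**Theorem 3.6.** *For every $Z$, the minimax root MSE under Assumptions 3.2 and 3.5 lies between two universal positive multiples of*

$$R_{\max}\,\gamma H\,\min\{1,\ H\varphi(\delta/\ell)\}.$$

*If $4H\varphi(\delta/\ell)<1$, stopped stitching with suitable $m,c$ satisfies (2) with $b$ of this order. Otherwise, the estimate $\mathbb E_{d_0}[r]$ attains the rate.*

**Remarks.** The function $\varphi$ involves a single action, and the useful window length is limited by the inverse squared Hellinger distance $1/\eta$. For example, take Gaussian policies with equal covariances whose means are at Mahalanobis distance at most $h$. Then $Z$ is log-normal, $\eta=1-e^{-h^2/8}$, and $\varphi(u)=\Phi(\Phi^{-1}(u)+h)$, where $\Phi$ is the standard normal distribution function.

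## 4 Analytical Evaluation

We address three questions about guided stitching:

1. Is the factor $\kappa^w$ a property of the method or of its analysis?
2. How does the bound in [1] compare with the true worst case?
3. Can tuning a fixed stride replace random stopping?

### 4.1 Fixed-Stride Guidance

*Exactly guided stitching with stride $m\le w$* takes the law of the first $m$ steps under $q(\cdot|s)$, multiplies it by $\Lambda_m$, normalizes it, and draws each block from the result. The case $m=w$ is the idealized sampler analyzed in [1].

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2 with $\kappa^m\delta<1$, the worst-case absolute bias of this sampler equals*

$$2R_{\max}\sum_{t<T}\gamma^t\big(1-(1-\kappa^m\delta)^{\lceil t/m\rceil}\big).\tag{3}$$

*This value is attained for any state-independent policies having an action $a^*$ with $\rho(a^*)=\kappa$ and $\beta(a^*)^m\ge\delta$. In the attaining instance, the true return is deterministic and all normalizing constants equal one.*

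### 4.2 Discussion

**The Exponential Factor.** By (3), the factor $\kappa^w$ is intrinsic to guiding whole windows. Removing it requires a different sampler.

**The Published Bound.** With $B_w=R_{\max}\sum_{j<w}\gamma^j$, the main theorem of [1] bounds the MSE of one rollout by

$$\Big(\frac{2B_w\kappa^w\delta}{1-\gamma^w}\Big)^2+10\Big(\frac Tw\Big)^2B_w^2\kappa^w\delta+\frac{8B_w^2\kappa^w\delta}{1-\gamma^{2w}}+\mathrm{Var}_{p_\pi}(\text{return}).$$

For any $\kappa$ and $w$, take the instance of Proposition 4.1 with $m=w$, $T=1000w$, $\gamma^w=0.999$ and $\kappa^w\delta=0.001$. The displayed bound is below $10{,}009\,B_w^2$. By (3), however, the bias is at least

$$2B_w\sum_{i=0}^{999}0.999^i(1-0.999^i)>399\,B_w,$$

so the MSE exceeds $159{,}000\,B_w^2$. The counterexample includes $\pi=\beta$, where there is no guidance to approximate. The proof in [1] applies a one-window bound to the marginal law of every later window, which omits the accumulated error in the starting state. Table 1 therefore compares against the corrected value (3).

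**Fixed Versus Random Strides.** Let $Z$ equal $0$ and $2$ with probability $1/(2w)$ each, and $1$ otherwise. Then $\eta\le1/w$ and $\varphi(u)\le2u$. If $H\ge w$ and $\delta$ is small, stopped stitching has bias $O(R_{\max}\gamma H^2\delta/w)$. On the other hand, apply (3) with $\kappa=2$ and use $2^m\ge2m$. As $\delta\to0$, every fixed stride has worst-case bias $\Omega(R_{\max}\gamma H^2\delta)$. Random stopping thus gains a factor of order $w$ over the best fixed stride.

## 5 Limitations

The results are worst-case guarantees, and we report no experiments. Assumption 3.2 is uniform over starting states, and the attainable $\delta$ may grow with $w$. Our samplers need policy ratios, whereas diffusion guidance needs only their scores. The exactly optimal estimators use the full model and can be expensive. For $T=\infty$ and $1<\kappa\gamma<1/(1-2\delta)$, the minimax value is characterized by (1), but we do not give a closed form.

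## 6 Conclusion

We determined the exact minimax error of OPE from an approximate model of behavior windows. The exponential dependence on the window length can be removed without retraining, and longer windows help up to a length set by the distance between the policies. Future work could seek samplers with the same guarantees that use only policy scores.

## A Theoretical Analysis

### A.1 Definitions

For measures $\mu,\mu'$, let $\mu\wedge\mu'$ be their minimum, and let $|\mu|$ denote total mass. The *overlap* of two probability measures is $|\mu\wedge\mu'|=1-\mathrm{TV}(\mu,\mu')$. Applying the same randomized map to both cannot decrease it. On standard Borel spaces, minima and maximal couplings of kernels can be chosen measurably.

Let $K\in\{0,\dots,w\}$ satisfy $\Pr(K\ge j)=\kappa^{-j}$ for $0\le j\le w$, and put $\nu_k=\Pr(K=k)$. Thus $\nu_k=\kappa^{-k}(1-1/\kappa)$ for $k<w$, $\nu_w=\kappa^{-w}$, and $\mathbb EK=W/\kappa$. By telescoping, (1) is equivalent to

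$$\sum_{k=0}^w\nu_k\,o_{t+k}\ge(1-\varepsilon)\,o_t.\tag{4}$$

**Lemma A.1 (Law of the Accepted Prefix).** *The prefix test maps $p_\beta^w(\cdot|s)$ to $\sum_{k=0}^w\nu_k\,p_\pi^k(\cdot|s)$, a law on the disjoint union of the path spaces of lengths $0,\dots,w$.*

*Proof.* An accepted step has measure

$$\beta(da|s)\,\frac{\rho(s,a)}{\kappa}\,P(ds'|s,a)=\kappa^{-1}\pi(da|s)P(ds'|s,a).$$

Hence $k$ accepted steps have measure $\kappa^{-k}p_\pi^k(\cdot|s)$. For $k<w$, the next step is rejected with probability $1-1/\kappa$, whatever the prefix. ∎

### A.2 Analysis of the Minimax Error

**Lemma A.2 (Overlap Profiles).** *Let Assumption 3.1 hold.*

*(a) Suppose that the behavior windows of two kernels $P^+,P^-$ are within total variation $\varepsilon$ from every state. Then $o_t=|p_\pi^{+,t}\wedge p_\pi^{-,t}|$ is $\varepsilon$-admissible.*

*(b) Every $\varepsilon$-admissible sequence arises in this way, from a pair with values $J^\pm=\pm R_{\max}\sum_{t<T}\gamma^t(1-o_t)$.*

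*Proof.* (a) We have $o_0=1$, and $o_t$ is nonincreasing by marginalization. Let $M_k(\cdot|s)=p_\pi^{+,k}(\cdot|s)\wedge p_\pi^{-,k}(\cdot|s)$. Apply the prefix test to both window laws. Lemma A.1 gives

$$\sum_k\nu_k\,|M_k(\cdot|s)|\ge1-\varepsilon\qquad\text{for every }s.$$

Extend $p_\pi^{+,t}\wedge p_\pi^{-,t}$ by $k$ steps using $M_k(\cdot|s_t)$. The resulting measure is dominated by both $p_\pi^{+,t+k}$ and $p_\pi^{-,t+k}$. Therefore

$$o_{t+k}\ge\int|M_k(\cdot|s_t)|\;d(p_\pi^{+,t}\wedge p_\pi^{-,t}).$$

Averaging with weights $\nu_k$ proves (4).

(b) Use the states $0,1,2,\dots$ and three absorbing states $\circ,+,-$. Start at $0$. The reward is $\pm R_{\max}$ at $\pm$ and zero elsewhere. There are two actions: $\pi$ always plays $1$, and $\beta$ plays $1$ with probability $1/\kappa$ and $0$ otherwise.

At state $t$, action $0$ leads to $\circ$. Action $1$ leads to $t+1$ with probability $o_{t+1}/o_t$, where $0/0=1$. Otherwise it leads to $\pm$ under $P^\pm$.

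The two window laws agree on paths that avoid $+$ and $-$. From a state $t$ with $o_t>0$, the remaining paths have probability

$$\sum_{j=1}^w\kappa^{-j}\,\frac{o_{t+j-1}-o_{t+j}}{o_t}\le\varepsilon.$$

From every other state the two laws are equal. Under $\pi$, the state at time $t$ is $t$ with probability $o_t$, and $\pm$ otherwise. This gives the stated overlaps and values. ∎

*Proof of the boxed identity in Theorem 3.3.* We use the classical modulus-of-continuity argument [12].

For the upper bound, consider all kernels that satisfy Assumption 3.2 with the given $q$. Any two have behavior windows within $2\delta$ of each other. By Lemma A.2(a), their values differ by at most

$$2R_{\max}\sum_{t<T}\gamma^t(1-o_t)\le2R_{\max}\Psi(2\delta).$$

The midpoint of the infimum and supremum of these values therefore has error at most $R_{\max}\Psi(2\delta)$.

For the lower bound, take any $2\delta$-admissible sequence and its pair from Lemma A.2(b). Let $q=\frac12(p_\beta^{+,w}+p_\beta^{-,w})$. Both kernels satisfy Assumption 3.2, and the estimator has the same input in both cases. Since $J^-=-J^+$,

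$$\max_\pm\mathbb E(\hat J-J^\pm)^2\ge\mathbb E\hat J^2+(J^+)^2\ge(J^+)^2.$$

Taking the supremum over sequences completes the proof. ∎

### A.3 Closed Forms

Let $T=\infty$ and $\kappa\varepsilon<1$. We first give the extremal sequences.

In case (i), put $o_t^*=(1-\kappa\varepsilon)^{\lceil t/w\rceil}$. The $w$ steps following any time $t$ contain exactly one drop, of size $\kappa\varepsilon o_t^*$. Hence (1) holds.

In case (ii), the equation for $x$ reads $\mathbb Ex^K=1-\varepsilon$. Its left side increases strictly from $1-1/\kappa$ to $1$ on $[0,1]$, so the solution exists and is unique. The first summand in the definition of $x$ gives $x\ge1-\kappa\varepsilon$. The sequence $o_t^*=x^t$ satisfies (4) with equality.

In either case, let $y^*=\sum_{t\ge0}\gamma^to_t^*$. For a probability vector $\alpha$ on $\{1,\dots,w\}$, define

$$F(o,y)=\sum_{k=1}^w\alpha_k\Big(\sum_{t<k}\gamma^to_t+\gamma^ko_k\,y\Big).$$

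Let $\mathcal C$ be the set of vectors $1=o_0\ge\dots\ge o_w\ge0$ with $\sum_k\nu_ko_k\ge1-\varepsilon$.

**Lemma A.3 (One-Window Certificate).** *In cases (i) and (ii), there is an $\alpha$ such that $F(o,y^*)\ge y^*$ for all $o\in\mathcal C$. For this $\alpha$, every real $y$ with $y\ge\inf_{o\in\mathcal C}F(o,y)$ satisfies $y\ge y^*$.*

*Proof.* In case (i), take $\alpha_w=1$, and set $c_j=\sum_{t=j}^{w-1}\gamma^t+\gamma^wy^*$ for $1\le j\le w$. For $j<w$, we have $c_j=\gamma^j+c_{j+1}$ and $c_{j+1}\le\gamma^{j+1}/(1-\gamma)$. Thus $c_{j+1}\le\gamma c_j\le c_j/\kappa$. By (1) at $t=0$,

$$F(o,y^*)=1+c_1-\sum_{j=1}^wc_j(o_{j-1}-o_j)\ge1+(1-\kappa\varepsilon)c_1=y^*.$$

The last equality uses $o^*_1=\dots=o^*_w=1-\kappa\varepsilon$ and $o^*_{w+t}=(1-\kappa\varepsilon)o^*_t$.

In case (ii), $y^*=1/(1-\gamma x)$. Put $d_t=\nu_t\gamma^{-t}$, and solve backwards for $\tilde\alpha_w,\dots,\tilde\alpha_1$ in

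$$y^*\tilde\alpha_t+\sum_{k>t}\tilde\alpha_k=d_t.$$

Then $\tilde\alpha_w=d_w/y^*>0$. Subtracting consecutive equations gives, for $1\le t<w$,

$$y^*\tilde\alpha_t=d_t-d_{t+1}+(y^*-1)\tilde\alpha_{t+1}.$$

For $t=w-1$, the right side equals

$$d_w\big(\gamma(\kappa-1+x)-1\big)\ge d_w\big(\gamma\kappa(1-\varepsilon)-1\big)\ge0.$$

For $t\le w-2$, we have $d_t=\kappa\gamma\,d_{t+1}\ge d_{t+1}$. By backward induction, all $\tilde\alpha_t$ are nonnegative.

Choose $\theta>0$ so that $\alpha=\theta\tilde\alpha$ is a probability vector. Collecting the coefficient of each $o_t$ yields

$$F(o,y^*)=1+\theta\sum_{t=1}^w\nu_to_t\ge1+\theta\sum_{t=1}^w\nu_tx^t=F(o^*,y^*)=y^*.$$

Finally, in both cases, if $y<y^*$ then $\inf_{\mathcal C}F(o,y)\ge y^*-\gamma(y^*-y)>y$. ∎

*Proof of the remaining claims of Theorem 3.3.* Let $y$ be the infimum of $\sum_t\gamma^to_t$ over $\varepsilon$-admissible sequences. Then $y\le y^*$ and $\Psi(\varepsilon)=1/(1-\gamma)-y$.

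If $o$ is admissible and $o_k>0$, then $(o_{k+t}/o_k)_{t\ge0}$ is admissible. Hence, for every $k$,

$$\sum_t\gamma^to_t\ge\sum_{t<k}\gamma^to_t+\gamma^ko_k\,y.$$

This also holds when $o_k=0$. Averaging over $\alpha$ and taking infima gives $y\ge\inf_{\mathcal C}F(o,y)$. Lemma A.3 now gives $y=y^*$, and summing the geometric series gives (i) and (ii).

For the asymptotic formula, use (i) when $\kappa\gamma\le1$. When $\kappa\gamma>1$, case (ii) applies for small $\varepsilon$, with $x\to1$ and $1-x\sim\kappa\varepsilon/W$. In both cases set $\varepsilon=2\delta$. ∎

The certificate also gives an exactly optimal estimator by robust dynamic programming [13]. Let $\mathcal S$ and $\mathcal A$ be finite, and let $\tilde q(\cdot|s)$ be the image of $q(\cdot|s)$ under the prefix test. For a law $\Pi$ on length-$w$ paths from $s$, write $\Pi^k$ for the law of its first $k$ steps. Let $\mathcal U(s)$ be the polytope of laws $\Pi$ with $\mathrm{TV}(\sum_k\nu_k\Pi^k,\tilde q(\cdot|s))\le\delta$. Define

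$$(\mathcal T^+V)(s)=\max_{\Pi\in\mathcal U(s)}\sum_k\alpha_k\,\mathbb E_\Pi\Big[\sum_{t<k}\gamma^tr(s_t)+\gamma^kV(s_k)\Big],$$

and define $\mathcal T^-$ with a minimum.

**Proposition A.4.** *In case (i) or (ii) with $\varepsilon=2\delta$, the operators $\mathcal T^\pm$ have unique fixed points $V^\pm$. The estimate $\frac12\mathbb E_{d_0}[V^++V^-]$ has error at most $R_{\max}\Psi(2\delta)$.*

*Proof.* Both operators are monotone $\gamma$-contractions in the supremum norm, and both preserve the bound $|V|\le R_{\max}/(1-\gamma)$. Lemma A.1 gives $p_\pi^w(\cdot|s)\in\mathcal U(s)$. The true value function thus satisfies $\mathcal T^-V^\pi\le V^\pi\le\mathcal T^+V^\pi$, so $V^-\le V^\pi\le V^+$.

Write $\max_s(V^+-V^-)(s)=2R_{\max}g$. At a maximizing state, let $\Pi_\pm$ be the optimizers, and put $o_t=|\Pi_+^t\wedge\Pi_-^t|$. The triangle inequality gives $o\in\mathcal C$. Splitting each pair of laws into its overlap and the remainders gives

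$$g\le\sum_k\alpha_k\Big[\sum_{t<k}\gamma^t(1-o_t)+\gamma^k\Big(o_kg+\frac{1-o_k}{1-\gamma}\Big)\Big].$$

For $y=1/(1-\gamma)-g$, this reads $y\ge F(o,y)$. Lemma A.3 gives $y\ge y^*$, that is, $g\le\Psi(2\delta)$. ∎

### A.4 Analysis of the Bias and Variance

**Lemma A.5 (Coupling of Stitched Rollouts).** *Consider two stitching procedures started from $d_0$, whose block laws are within total variation $\zeta$ from every state. Suppose that the first generates $p_\pi$, using $N_t$ blocks to produce $t$ transitions. There is a coupling under which, for every $t$, their first $t$ transitions differ with probability at most $\zeta\,\mathbb EN_t$.*

*If these probabilities are at most $e_t$, the second procedure satisfies (2) with $b=2R_{\max}\sum_{t<T}\gamma^te_t$.*

*Proof.* Use the same initial state, and couple successive blocks maximally until the first disagreement. The event $\{N_t\ge i\}$ is determined by the first $i-1$ blocks. So the probability that $N_t\ge i$ and block $i$ is the first to disagree is at most $\zeta\Pr(N_t\ge i)$. Summing over $i$ proves the first claim.

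The coupled returns satisfy $\mathbb E|\hat G-G|\le b$, so the absolute bias is at most $b$. Write $J=J(\pi)$. Since $|\hat G-J|\le D$ and $|G-J|\le D$,

$$\mathrm{Var}(\hat G)\le\mathbb E(\hat G-J)^2=\mathrm{Var}(G)+\mathbb E\big[(\hat G-G)(\hat G+G-2J)\big]\le\mathrm{Var}(G)+2Db.$$

The bias-variance decomposition gives (2). ∎

For sampled rewards, the same proof applies because $(s_t,a_t)$ is determined by the first $t+1$ transitions.

### A.5 Proof of Theorem 3.4

Each model call accepts at least one step with probability at least $1/\kappa-\delta>0$, so the sampler is well defined. Compare it with the same sampler run on $p_\beta^w$. The block laws, including empty blocks, are within $\delta$ of each other. By Lemma A.1, the comparison sampler has independent block lengths distributed as $K$. Conditional on those lengths, its trajectory has law $p_\pi$.

Fix $t\ge1$. If the block that reaches time $t$ starts $j\ge1$ steps earlier, its mean overshoot is

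$$\mathbb E[K-j\mid K\ge j]=\sum_{i=1}^{w-j}\kappa^{-i}\le W-1.$$

Wald's identity gives $(W/\kappa)\,\mathbb EN_t\le t+W-1$. Lemma A.5 now proves the total variation bound and (2).

To compare $b$ with $\Psi$, put $h=2\kappa\delta/W$. Both of the following sequences, with $o_0=1$, are $2\delta$-admissible:

$$o_t=(1-2\kappa\delta)_+\quad(t\ge1),\qquad\text{and}\qquad o_t=(1-h)_+^t\quad(t\ge1).$$

The first has $1-o_t\ge\kappa\delta$. The second has $1-o_t\ge1-e^{-th}\ge(1-e^{-2})\min\{1,th/2\}$. Since $e_t\le\kappa\delta+\min\{1,th/2\}$,

$$b\le2\Big(1+\frac1{1-e^{-2}}\Big)R_{\max}\Psi(2\delta)\le4.4\,R_{\max}\Psi(2\delta).$$

For $T=\infty$ and $h\le1$, summing the series gives

$$b\le\frac{R_{\max}\gamma h\,(\gamma+W(1-\gamma))}{(1-\gamma)^2},\qquad\Psi(2\delta)\ge\frac{\gamma h}{(1-\gamma)(1-\gamma+\gamma h)}.$$

The ratio $b/(R_{\max}\Psi(2\delta))$ is therefore at most $(1+W(1-\gamma))(1+h/(1-\gamma))$, which tends to $1$ in the stated limit. It is at least $1$ by Theorem 3.3 and (2) with $n\to\infty$. ∎

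## B Unbounded Policy Ratios (Proof of Theorem 3.6)

The definition of $\varphi$ shows that it is nondecreasing and that $\varphi(\lambda u)\le\lambda\varphi(u)$ for $\lambda\ge1$. The definition of $H$ gives

$$\sum_{1\le t<T}\gamma^t\le2\gamma H,\qquad\sum_{1\le t<T}t\gamma^t\le4\gamma H^2,\qquad\gamma^t\ge\gamma/e\quad(1\le t\le H).\tag{5}$$

The last inequality uses $\gamma\ge1-1/H$.

### B.1 Upper Bound

We use clipped rejection sampling [9] with an inexact proposal. Compare [15, Lemma 3.8].

**Lemma B.1 (Clipped Reweighting).** *Let $\mathrm{TV}(p,q)\le\delta$, let $\Lambda\ge0$ have $\mathbb E_p\Lambda=1$, and put $f=\min(\Lambda,C)$. If $\zeta=C\delta+\mathbb E_p(\Lambda-C)_+<1$, then $|fq|>0$ and $\mathrm{TV}(fq/|fq|,\Lambda p)\le\zeta$.*

*Proof.* Let $\mu=f\,(p\wedge q)$. Then $|\mu|\ge1-\zeta$ and $|\mu|\le|fq|\le|\mu|+C\delta$. The measure $\mu/\max\{1,|fq|\}$ is dominated by both laws being compared. Its mass is at least $1-\zeta$ if $|fq|\le1$, and at least $1-C\delta\ge1-\zeta$ otherwise. ∎

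If $4H\varphi(\delta/\ell)\ge1$, the estimate $\mathbb E_{d_0}[r]$ suffices by (5). Assume otherwise. Set $m=\lceil\ell/16\rceil$, and choose $c$ attaining $\varphi(\delta/m)$. Such a $c$ exists by continuity and coercivity. Put

$$\zeta=4m\varphi(\delta/m)\le4\ell\varphi(\delta/\ell)<1.$$

In particular $c>0$, since $c=0$ would give $\varphi(\delta/m)=1$.

**Error of One Block.** Fix a starting state, and let $p$ be the true behavior law stopped at $\sigma$. The stopped target law is $\Lambda_\sigma p$. Since $\Lambda_{\sigma-1}\le4$, Assumption 3.5 gives

$$\mathbb E_p(\Lambda_\sigma-4c)_+\le4\sum_{j<m}\mathbb E_\beta(\rho(s_j,a_j)-c)_+\le4m\,\mathbb E(Z-c)_+.$$

Apply Lemma B.1 to the stopped laws, with $C=4c$. An accepted block is within $4c\delta+4m\,\mathbb E(Z-c)_+=\zeta$ of the stopped target law.

**Length of One Block.** We have

$$\sqrt z=\frac14\int_0^\infty\min(z,v)\,v^{-3/2}\,dv,\qquad\min(z,v)=z-(z-v)_+.$$

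Assumption 3.5 therefore implies $\mathbb E_\beta\sqrt\rho\ge1-\eta$ at every state. Let $\sigma'=\min(\sigma,m-1)$. Conditioning one step at a time gives $\mathbb E_\beta\Lambda_{\sigma'}=1$ and $\mathbb E_\beta\sqrt{\Lambda_{\sigma'}}\ge(1-\eta)^{m-1}$.

On $\{\sigma<m\}$, we have $\Lambda_{\sigma'}>4$, and hence $\Lambda_{\sigma'}\le4(\sqrt{\Lambda_{\sigma'}}-1)^2$. It follows that

$$\Pr\nolimits_\pi(\sigma<m)=\mathbb E_\beta[\Lambda_{\sigma'};\,\sigma<m]\le8\big(1-(1-\eta)^{m-1}\big)\le8(m-1)\eta\le\tfrac12.$$

The last step uses $m-1\le(\ell-1)/16\le1/(16\eta)$.

**Stitching.** By the strong Markov property, stopped target blocks concatenate to $p_\pi$. Given the past, each has length $m$ with probability at least $1/2$. Thus $\mathbb EN_t\le2\lceil t/m\rceil$. For $t\ge1$,

$$\zeta\,\mathbb EN_t\le8(t+m)\varphi(\delta/m)\le128(t+H)\varphi(\delta/\ell).$$

Lemma A.5 and (5) give (2) with $b\le1536\,R_{\max}\gamma H^2\varphi(\delta/\ell)$. Letting $n\to\infty$ proves the upper bound.

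### B.2 Lower Bound

We store a reflected likelihood ratio in the state, as in Page's CUSUM test [14]. It stays large under $\pi$ and decays under $\beta$. Errors placed where it is large then affect the whole target rollout, but only the beginning of a behavior window.

Let $N=\lceil H/2\rceil$, $u=\delta/\ell$ and $v=\min\{2/3,N\varphi(u)\}$. Choose a threshold $c_0\ge0$ and a function $\psi_0:[0,\infty)\to[0,1]$ that equals $1$ above $c_0$, equals $0$ below $c_0$, and has $\mathbb E\psi_0(Z)=u$. Then

$$\mathbb E[Z\psi_0(Z)]=c_0u+\mathbb E(Z-c_0)_+\ge\varphi(u).$$

Scaling $\psi_0$ down gives a function $\psi$ with $\mathbb E\psi(Z)\le u$ and $\mathbb E[Z\psi(Z)]=v/N$.

**Construction.** Actions are numbers $z\ge0$. At every state, $\beta$ is the law of $Z$ and $\pi(dz)=z\,\beta(dz)$, so Assumption 3.5 holds. The states are $+$, $-$, and pairs $(t,y)$ with $0\le t\le N$ and $y\in[0,1]$. Start at $(0,1)$.

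Under $P^\pm$, action $z$ at $(t,y)$ with $t<N$ leads to $\pm$ with probability $\sqrt y\,\psi(z)$. Otherwise it leads to $(t+1,\min\{1,yz\})$. All other states are absorbing. The reward is $\pm R_{\max}$ at $\pm$ and zero elsewhere. Below, $y_{j+1}=\min\{1,y_jz_j\}$ is run with independent actions, ignoring absorption.

**Behavior Windows.** From any starting pair, $y_j\le z_0\cdots z_{j-1}$. Hence $\mathbb E_\beta\sqrt{y_j}\le(1-\eta)^j$. A window reaches $\pm$ with probability at most

$$u\sum_{j<\min(w,N)}(1-\eta)^j\le u\ell=\delta.$$

Both kernels thus satisfy Assumption 3.2 with $q=p_\beta^{+,w}$.

**Target Rollouts.** From $y_0=1$,

$$1/y_t=\max_{0\le k\le t}(z_{t-1}\cdots z_{t-k})^{-1}.$$

Since $\mathbb E_\pi[1/z]\le1$, these products form a nonnegative supermartingale in $k$, started at $1$. Its maximal inequality gives $\Pr_\pi(y_t\le a)\le a$. Therefore

$$\mathbb E_\pi\sqrt{y_t}\ge\int_0^1(1-a^2)\,da=\tfrac23.$$

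Put $h_t=\sqrt{y_t}\,\psi(z_t)$. Independence of $y_t$ and $z_t$ gives $\mathbb E_\pi h_t\ge2v/(3N)$. For $i\ne t$, the bound $h_t\le\psi(z_t)$ gives $\mathbb E_\pi h_ih_t\le(v/N)^2$. The probability of reaching $\pm$ by time $N$ is therefore

$$\mathbb E_\pi\Big[1-\prod_{t<N}(1-h_t)\Big]\ge\sum_{t<N}\mathbb E_\pi h_t-\sum_{i<t<N}\mathbb E_\pi h_ih_t\ge\frac{2v}3-\frac{v^2}2\ge\frac v3.$$

There are at least $H/2$ times $t$ with $N\le t\le H$. By (5),

$$J^+=-J^-\ge R_{\max}\,\frac v3\cdot\frac{\gamma H}{2e}\ge\frac{R_{\max}\gamma H}{12e}\min\{1,H\varphi(\delta/\ell)\}.$$

The two-point argument of Appendix A.2 completes the proof. ∎

## C Fixed-Stride Guidance (Proof of Proposition 4.1)

Lemma B.1 with $\Lambda=\Lambda_m$ and $C=\kappa^m$ shows that each guided block is within $\kappa^m\delta$ of a target block. Under successive maximal couplings, the first $t$ transitions agree with probability at least $(1-\kappa^m\delta)^{\lceil t/m\rceil}$. So the absolute bias is at most (3).

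For equality, take policies as in the proposition. They exist, since we may choose $\pi(a^*)=1$ and $\beta(a^*)=1/\kappa$. Use two absorbing states $\pm$ with rewards $\pm R_{\max}$, and start at $+$. Let $q(\cdot|-)$ be exact. To sample $q(\cdot|+)$, draw a true behavior window. If its first $m$ actions all equal $a^*$, replace $s_1,\dots,s_w$ by $-$ with probability $\delta/\beta(a^*)^m$.

This changes exactly $\delta$ of the probability mass. It preserves the law of the actions, so the normalizing constant is one. The changed windows have weight $\kappa^m$, so each guided block from $+$ moves to $-$ with probability $\kappa^m\delta$. Hence $s_t=+$ with probability $(1-\kappa^m\delta)^{\lceil t/m\rceil}$, and the absolute bias equals (3). ∎

## D Related Work

**Model-Free Methods.** Per-decision importance sampling [4] and Retrace [16] weight multi-step returns by products of trace coefficients. The prefix test is a randomized form of the coefficient $\rho/\kappa$. MINT [17] also truncates backups at random times, with a different rule and for a different purpose. Mandel et al. [8] apply rejection sampling to logged experience. These works use true behavior data and do not study the error of an approximate window model.

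**Model-Based Methods.** The simulation lemma is due to Kearns and Singh [3]. Lobel and Parr [2] obtain its optimal one-step form by tracking overlaps, an idea that we borrow. Our additions are the multi-step off-policy constraint (1), the proof that it is the only constraint, and the solution of the resulting extremal problem. Asadi et al. [19] use multi-step models to reduce compounding error. The comparison of policy pairs in Assumption 3.5 is the convex order on likelihood ratios, which also underlies the trade-off functions of [11].

**Offline Diffusion.** Policy-guided diffusion [6] guides whole trajectories, STITCH-OPE [1] guides windows of fixed length, and the autoregressive model of Liu et al. [18] guides single transitions. The setting of this paper, and the idea of stitching behavior windows for OPE, are due to Goli et al. [1]. To our knowledge, the minimax error under their assumptions had not been determined.
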